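# A Multiplier Rule with Sharp Remainder for Stable Problems in Vector Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khan and Sama stated a multiplier rule for stable, contingently convex vector optimization problems whose constraint cone has nonempty weak interior. For such data we prove a rule valid for every closed convex cone with nonempty norm interior. It bounds the contingent epiderivative of the Lagrangian from below by a remainder with two factors: the weak\*-to-norm oscillation of the dual cone at the multiplier, and a measure of noncompactness of the difference quotients of the constraint. In separable spaces the first factor is the best possible, for every such cone and at every multiplier. In reflexive spaces, under weak contingent convexity and with a convex majorant of the second factor, the best constant is the concave envelope of the oscillation. Cones with empty interior are covered when a distance penalty is exact, under corresponding convexity assumptions. We also show that the earlier rule, which differentiates objective and constraint separately, fails as stated on the real line, and we give the term that repairs it.

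*Keywords:* Multiplier rules, stable maps, contingent epiderivatives, measures of noncompactness, solid cones, weak minimizers

## 1. Introduction

In what follows, $X$ and $Z$ denote real normed spaces, $S$ is a subset of $X$, and $K\subset Z$ is a closed convex cone with positive dual cone
$$K^+=\{\mu\in Z^*:\mu(k)\ge0\text{ for all }k\in K\}.$$
The space $\mathbb R^m$ is ordered by a closed, convex, pointed cone $C$ with nonempty interior. Given $f:S\to\mathbb R^m$ and $g:S\to Z$, we study the problem
$$(P)\qquad \text{minimize } f(x)\ \text{ subject to }\ g(x)\in-K,\ x\in S.$$
A feasible point $\bar x$ is a *weak minimizer* if no feasible $x$ satisfies $f(x)\in f(\bar x)-\operatorname{int}C$. By a *multiplier* at $\bar x$ we mean a nonzero pair $(\lambda,\mu)\in C^+\times K^+$ with $\mu(g(\bar x))=0$.

Let $T(S,\bar x)$ be the contingent cone and $D_\uparrow$ the contingent epiderivative. Three conditions can be asked of a multiplier:

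- (a) $\lambda(v)+\mu(z)\ge0$ for every $(u,v,z)$ in the contingent cone to the epigraph of $(f,g)$ at $(\bar x,f(\bar x),g(\bar x))$.
- (b) $D_\uparrow(\lambda\circ f+\mu\circ g)(\bar x)(u)\ge0$ for every $u\in T(S,\bar x)$.
- (c) $D_\uparrow(\lambda\circ f)(\bar x)(u)+D_\uparrow(\mu\circ g)(\bar x)(u)\ge0$ for every $u\in T(S,\bar x)$.

Rules of type (a) go back to Corley [5] and Götz and Jahn [9]; see [13, 15] for related rules with contingent derivatives. Rules (b) and (c) involve only real difference quotients. Such scalar rules were developed in [11] for finite-dimensional $Z$ and in [10] for separable Banach spaces. Passing from a vector derivative to derivatives of scalarized maps ordinarily requires a compactness property of the map; see [17] and [12, Section 7.3]. More recent work treats finitely many inequalities through modified Dini derivatives [2], or gives up the linearity of the multiplier [8].

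The closest earlier result is due to Khan and Sama [14], who placed the restriction on the cone. Their Theorem 4.4 asserts (c) for stable, contingently convex data when $K$ has nonempty weak interior. This hypothesis makes the constraint finite-dimensional, and it excludes every pointed cone in an infinite-dimensional space.

Our objective is to determine what holds when $K$ merely has nonempty norm interior. For stable, contingently convex data we prove that every weak minimizer has a multiplier with
$$D_\uparrow(\lambda\circ f+\mu\circ g)(\bar x)(u)\ \ge\ -\,\omega_{K^+}(\mu)\,\chi_g(u)\qquad\text{for all }u\in T(S,\bar x).\tag{1}$$
Here $\omega_{K^+}(\mu)$ is the upper limit of $\|\nu-\mu\|$ as $\nu\in K^+$ tends weak\* to $\mu$, and $\chi_g(u)$ measures the noncompactness of the difference quotients of $g$ in the direction $u$. The first factor vanishes for the cones of [14], and the second for directionally compact maps. When $Z$ is separable, $\omega_{K^+}(\mu)$ cannot be lowered for any cone or any multiplier. We know of no earlier estimate of this kind.

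Rule (c) needs a second correction: as printed, Theorems 4.2 and 4.4 of [14] fail even for $X=Z=\mathbb R$ (Example 4.1). We give the missing term, which vanishes when $f$ is directionally differentiable.

The paper is arranged as follows. Section 2 fixes the notation. Section 3 replaces the discretization of [14] by a localization of the dual cone, and computes $\omega$ for several classical cones. Section 4 proves (1) and its optimality, and identifies, for separable $Z$, the constraint values at which no remainder is needed. Section 5 treats weak contingent convexity in reflexive spaces, and cones with empty interior under an exact penalty assumption.

## 2. Preliminaries

Let $W$ be a real normed space, $Q\subset W$ a closed convex cone, $h:S\to W$ and $\bar x\in S$. An *approach sequence* for $u\in X$ is a sequence $(s_n,u_n)$ with $s_n>0$, $s_n\to0$, $u_n\to u$ and $\bar x+s_nu_n\in S$. The cone $T(S,\bar x)$ consists of the vectors that have one. We write
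$$\Delta_nh=\frac{h(\bar x+s_nu_n)-h(\bar x)}{s_n}.$$

Let $\mathcal T_Q(h)$ be the contingent cone at $(\bar x,h(\bar x))$ to the epigraph $\{(x,y):x\in S,\ y\in h(x)+Q\}$; see [1]. Thus $(u,y)\in\mathcal T_Q(h)$ if and only if there are an approach sequence for $u$ and vectors $y_n\to y$ with $y_n-\Delta_nh\in Q$. Requiring only $y_n\rightharpoonup y$ (weak convergence) defines $\mathcal T^w_Q(h)$. We put $D_c(h+Q)(\bar x)(u)=\{y:(u,y)\in\mathcal T_Q(h)\}$.

**Definition 2.1.** The map $h$ is *stable* at $\bar x$ if, for some $M$, we have $\|h(x)-h(\bar x)\|\le M\|x-\bar x\|$ for all $x\in S$ near $\bar x$. It is *contingently $Q$-convex* at $\bar x$ if $\mathcal T_Q(h)$ is convex, and *$\tau^w$-contingently $Q$-convex* if $\mathcal T^w_Q(h)$ is convex.

For a stable function $\varphi:S\to\mathbb R$ and $u\in T(S,\bar x)$, set
$$D_\uparrow\varphi(\bar x)(u)=\inf\,\liminf_n\Delta_n\varphi,\qquad \operatorname{osc}\varphi(u)=\sup\,\limsup_n\Delta_n\varphi-D_\uparrow\varphi(\bar x)(u),$$
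where the infimum and supremum run over the approach sequences for $u$. For two stable functions, taking sequences that nearly realize $D_\uparrow\varphi$ or $D_\uparrow\psi$ gives
$$D_\uparrow\varphi(\bar x)(u)+D_\uparrow\psi(\bar x)(u)\ge D_\uparrow(\varphi+\psi)(\bar x)(u)-\min\{\operatorname{osc}\varphi(u),\operatorname{osc}\psi(u)\}.\tag{2}$$
We call $h$ *directionally differentiable* at $\bar x$ if $\Delta_nh$ converges along every approach sequence, with a limit depending only on $u$.

The next quantity is a sequential variant of the Hausdorff measure of noncompactness [3].

**Definition 2.2.** For $h$ stable at $\bar x$ and $u\in T(S,\bar x)$, let
$$\chi_h(u)=\sup\ \inf_{z\in W}\ \liminf_n\|\Delta_nh-z\|,$$
the supremum being over the approach sequences for $u$.

Clearly $\chi_h(u)\le M\|u\|$. Moreover, $\chi_h=0$ if $h$ is directionally compact, that is, if every sequence $(\Delta_nh)$ has a convergent subsequence. We give $\mathbb R^m\times Z$ the norm $|v|+\|z\|$. Since bounded sequences in $\mathbb R^m$ have convergent subsequences, $\chi_{(f,g)}=\chi_g$ for stable $(f,g)$.

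A cone is *solid* if it has nonempty norm interior. For a solid cone $Q\ne W$ we fix $e\in\operatorname{int}Q$ and $R>0$ such that the closed ball of radius $1/R$ about $e$ lies in $Q$. Then $\|q\|\le Rq(e)$ for $q\in Q^+$, and
$$\mathcal B=\{q\in Q^+:q(e)=1\}$$
is nonempty, convex and weak\* compact. A vector $w$ lies in $Q$ if and only if $q(w)\ge0$ for all $q\in\mathcal B$. It lies in $\operatorname{int}Q$ if and only if $q(w)>0$ for all $q\in\mathcal B$.

We shall use Fan's minimax theorem [7] in the following form. Let $A$ be a nonempty compact convex subset of a Hausdorff topological vector space, and $Y$ a nonempty convex set. If $\Phi:A\times Y\to\mathbb R$ is concave and upper semicontinuous in its first variable and convex in its second, then $\max_A\inf_Y\Phi=\inf_Y\max_A\Phi$.

## 3. Localization of the Dual Cone

Throughout this section, $Q\neq W$ is a solid closed convex cone.

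**Definition 3.1.** Let $A\subset W^*$ be convex and weak\* closed. For $p\in A$, put
$$\omega_A(p)=\inf_V\ \sup\{\|q-p\|:q\in A\cap V\},$$
where $V$ runs over the weak\* neighborhoods of $p$, and
$$\widehat\omega_A(p)=\inf\{p(y)+\alpha:\ y\in W,\ \alpha\in\mathbb R,\ q(y)+\alpha\ge\omega_A(q)\text{ for all }q\in A\}.$$

Oscillations such as $\omega_A$ are familiar from the Szlenk index [20]. We use these notions only for bounded sets and for duals of solid cones, where they are finite. By the separation theorem, $\widehat\omega_A$ is the least concave, weak\* upper semicontinuous majorant of $\omega_A$.

**Lemma 3.2.**

(i) The functions $\omega_{Q^+}$ and $\widehat\omega_{Q^+}$ are positively homogeneous, and $0\le\omega_{Q^+}(p)\le\widehat\omega_{Q^+}(p)\le2Rp(e)$. On $\mathcal B$ they coincide with $\omega_{\mathcal B}$ and $\widehat\omega_{\mathcal B}$, and
$$\widehat\omega_{Q^+}(p)=\inf\{p(y):\ q(y)\ge\omega_{Q^+}(q)\text{ for all }q\in\mathcal B\}.\tag{3}$$

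(ii) If $A=A_0\times A_1$ with $A_0\subset\mathbb R^m$ and $A_1\subset Z^*$, then $\omega_A(\lambda,\mu)=\omega_{A_1}(\mu)$ and $\widehat\omega_A(\lambda,\mu)=\widehat\omega_{A_1}(\mu)$.

*Proof.* (i) The homogeneity of $\omega_{Q^+}$ is immediate, and $\|q-p\|\le Rq(e)+Rp(e)$ gives $\omega_{Q^+}(p)\le2Rp(e)$. The map $q\mapsto q/q(e)$ is weak\* continuous at $p\in\mathcal B$, and $\|q-q/q(e)\|\le R|q(e)-1|$. Hence $\omega_{\mathcal B}=\omega_{Q^+}$ on $\mathcal B$.

An affine majorant $q(y)+\alpha$ on $Q^+$ has $\alpha\ge0$, and by homogeneity $q(y)$ is also a majorant. On $\mathcal B$ we have $q(y)+\alpha=q(y+\alpha e)$. These two observations give (3) and the remaining claims.

(ii) The first equality holds because the weak\* and norm topologies agree on $\mathbb R^m$. For the second, $(\lambda,\mu)\mapsto\widehat\omega_{A_1}(\mu)$ is a concave upper semicontinuous majorant of $\omega_A$, and $\widehat\omega_A(\lambda,\cdot)$ is such a majorant of $\omega_{A_1}$. $\square$

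For a weak\* neighborhood $V$ of $p\in\mathcal B$, define
$$\varphi_V(w)=\sup\{q(w):q\in\mathcal B\cap V\}.$$
The next theorem expresses condition (a) exactly in terms of these scalar functions.

**Theorem 3.3.** *Let $h$ be stable at $\bar x$ and let $p\in\mathcal B$. The following are equivalent:*

- *($\alpha$) $p(y)\ge0$ for every $(u,y)\in\mathcal T_Q(h)$.*
- *($\beta$) $\liminf_n\varphi_V(\Delta_nh)\ge0$ for every weak\* neighborhood $V$ of $p$ and every approach sequence.*

*They imply*
$$D_\uparrow(p\circ h)(\bar x)(u)\ge-\omega_{Q^+}(p)\chi_h(u)\qquad\text{for all }u\in T(S,\bar x).\tag{4}$$

*Proof.* ($\alpha$)$\Rightarrow$($\beta$). Suppose that ($\beta$) fails. After passing to a subsequence, there are $V$, $\delta>0$, $N>0$ and an approach sequence for some $u$ such that $\varphi_V(\Delta_nh)\le-\delta$ and $\|\Delta_nh\|\le N$ for all $n$.

Choose $w_1,\dots,w_l\in W$ such that $V$ contains every $q$ with $\max_i|(q-p)(w_i)|<1$. Put $d_i=w_i-p(w_i)e$, so that $q(d_i)=(q-p)(w_i)$ for $q\in\mathcal B$. The set
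$$D=(RN+\delta)\operatorname{conv}\{\pm d_1,\dots,\pm d_l\}$$
is compact and convex, contains $0$, and lies in $\ker p$.

If $q\in\mathcal B\cap V$, then $q(\Delta_nh)\le-\delta$. If $q\in\mathcal B\setminus V$, then $q(d)\ge RN+\delta$ for some $d\in D$, and so $q(\Delta_nh-d)\le-\delta$. Therefore
$$\max_{q\in\mathcal B}\ \min_{d\in D}\ q(\Delta_nh-d)\le-\delta .$$
By the minimax theorem and the compactness of $D$, there is $d^n\in D$ with $q(\Delta_nh-d^n)\le-\delta$ for all $q\in\mathcal B$. This means that
$$d^n-\delta e-\Delta_nh\in Q.$$
A subsequence of $(d^n)$ converges to some $d\in D$. Then $(u,d-\delta e)\in\mathcal T_Q(h)$, while $p(d-\delta e)=-\delta$. This contradicts ($\alpha$).

($\beta$)$\Rightarrow$($\alpha$). Let $y_n\to y$ and $y_n-\Delta_nh\in Q$. The function $\varphi_V$ is Lipschitz and $Q$-monotone, so $\varphi_V(y)\ge0$. The infimum of $\varphi_V(y)$ over $V$ is $p(y)$.

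To prove (4), take an approach sequence for $u$ and $\varepsilon>0$. Pass to a subsequence along which $p(\Delta_nh)$ tends to its lower limit. Pass to a further subsequence with $\|\Delta_nh-z\|\le\chi_h(u)+\varepsilon$ for some $z\in W$. Choose $V$ so that $\|q-p\|\le\omega_{Q^+}(p)+\varepsilon$ and $(q-p)(z)\le\varepsilon$ for $q\in\mathcal B\cap V$. Since
$$q(\Delta_nh)=p(\Delta_nh)+(q-p)(z)+(q-p)(\Delta_nh-z),$$
we obtain
$$\varphi_V(\Delta_nh)\le p(\Delta_nh)+\varepsilon+(\omega_{Q^+}(p)+\varepsilon)(\chi_h(u)+\varepsilon).$$
Apply ($\beta$) and let $\varepsilon\to0$. $\square$

We now compute the constants for some standard cones.

**Example 3.4.** If $K$ has nonempty weak interior, then $K^+$ lies in a finite-dimensional subspace [14, Theorem 3.1]. Hence $\omega_{K^+}=0$.

**Example 3.5.** Let $H$ be an infinite-dimensional Hilbert space, and let $K=\{(s,z)\in\mathbb R\times H:s\ge\|z\|\}$ be the Lorentz cone, which is the cone of [14, Example 4.3]. Then $K^+=K$ and
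$$\omega_{K^+}(s,z)=\widehat\omega_{K^+}(s,z)=\sqrt{s^2-\|z\|^2}.$$
The upper bound for $\omega_{K^+}$ follows from $\|z'-z\|^2=\|z'\|^2-\|z\|^2-2\langle z'-z,z\rangle$. The lower bound follows by considering $(s,z+\sqrt{s^2-\|z\|^2}\,d_n)$, with $(d_n)$ orthonormal and orthogonal to $z$. The resulting function is concave and weakly upper semicontinuous, so it equals its envelope.

For a product of $N$ Lorentz cones, with the Hilbert norm, let $\omega_i$ be the value at the $i$-th component. Then
$$\omega=\Big(\sum_i\omega_i^2\Big)^{1/2},\qquad\widehat\omega=\sum_i\omega_i .$$
Indeed, $\sum_i\omega_i$ is a concave upper semicontinuous majorant of $\omega$, and $\widehat\omega$ is superadditive by (3). Thus $\widehat\omega/\omega$ can equal $\sqrt N$.

**Example 3.6.** Let $\Omega$ be a compact Hausdorff space, $\Omega'$ its set of non-isolated points, and $K$ the cone of nonnegative functions in $C(\Omega)$. For a positive Radon measure $\mu$,
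$$\omega_{K^+}(\mu)=2\mu(\Omega').$$

For the upper bound, let $F$ be a finite set of isolated points. The indicator functions of the points of $F$ and of $\Omega\setminus F$ are continuous, so $\omega_{K^+}(\mu)\le2\mu(\Omega\setminus F)$. By regularity, the infimum of the right side is $2\mu(\Omega')$.

For the lower bound, take finitely many continuous functions and $\varepsilon>0$. Partition $\Omega'$ into finitely many nonempty Borel sets $A_i$, each inside an open set $U_i$ on which these functions oscillate by less than $\varepsilon$. Each $U_i$ is infinite, so we can choose points $t_i\in U_i$ of total $\mu$-mass less than $\varepsilon$. The positive measure
$$\nu=\mu|_{\Omega\setminus\Omega'}+\sum_i\mu(A_i)\delta_{t_i}$$
differs from $\mu$ by at most $\varepsilon\|\mu\|$ on the given functions, and $\|\nu-\mu\|\ge2\mu(\Omega')-2\varepsilon$.

In particular, $\omega_{K^+}(\mu)=2\|\mu\|$ for $C[0,1]$. For $\ell^\infty=C(\beta\mathbb N)$ it is twice the mass of the singular part of $\mu$, and it vanishes exactly when $\mu\in\ell^1$.

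## 4. A Multiplier Rule for Solid Cones

We first explain why (c) cannot be the general conclusion.

**Example 4.1.** Let $X=Z=\mathbb R$, $m=1$ and $S=C=K=\mathbb R_+$. Put $f(x)=x\sin(\ln x)$ for $x>0$, $f(0)=0$, and $g=-f$. The feasible points are those with $f(x)\ge0$, so $\bar x=0$ is a minimizer. The data are Lipschitz, and
$$\mathcal T_{C\times K}(f,g)=\{(u,v,z):u\ge0,\ v\ge-u,\ z\ge-u,\ v+z\ge0\}$$
is convex. Yet every multiplier satisfies
$$D_\uparrow(\lambda f)(0)(1)+D_\uparrow(\mu g)(0)(1)=-(\lambda+\mu)<0 .$$
Thus (c) fails, although the hypotheses of [14, Theorems 4.2 and 4.4] hold. The argument in [14] uses additivity of $D_\uparrow$ on stable functions, which is false for this pair. Rule (b) does hold here, with $\lambda=\mu$.

We say that $h$ is *$Q$-minimal* at $\bar x$ if $h(\bar x)\in-Q$ and $h(x)\notin-\operatorname{int}Q$ for all $x\in S$ near $\bar x$. The separation step in the next proof is the classical one; compare [5, 9].

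**Proposition 4.2.** *Let $Q\ne W$ be solid, and let $h$ be stable, contingently $Q$-convex and $Q$-minimal at $\bar x$. Then some $p\in\mathcal B$ satisfies $p(h(\bar x))=0$, condition ($\alpha$) and inequality (4).*

*Proof.* The set $\{y+th(\bar x):(u,y)\in\mathcal T_Q(h),\ t\ge0\}$ is a convex cone. We claim that it does not meet $-\operatorname{int}Q$. Otherwise there are $t\geq 0$ and an approach sequence with $\Delta_nh+th(\bar x)\in-\operatorname{int}Q$ for large $n$. Then
$$h(\bar x+s_nu_n)=(1-ts_n)h(\bar x)+s_n\big(\Delta_nh+th(\bar x)\big)\in-\operatorname{int}Q$$
for large $n$, contrary to $Q$-minimality.

By separation, some $p\in\mathcal B$ is nonnegative on this cone. This gives ($\alpha$) and $p(h(\bar x))\ge0$. Since $h(\bar x)\in-Q$, we have $p(h(\bar x))=0$. Theorem 3.3 gives (4). $\square$

The main result follows.

**Theorem 4.3.** *Let $K$ be solid and let $\bar x$ be a weak minimizer of $(P)$. Assume that $(f,g)$ is stable and contingently $C\times K$-convex at $\bar x$. Then there is a multiplier $(\lambda,\mu)$ such that, for every $u\in T(S,\bar x)$,*
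$$D_\uparrow(\lambda\circ f+\mu\circ g)(\bar x)(u)\ge-\omega_{K^+}(\mu)\chi_g(u),\tag{5}$$
*and*
$$\begin{aligned}&D_\uparrow(\lambda\circ f)(\bar x)(u)+D_\uparrow(\mu\circ g)(\bar x)(u)\\&\qquad\ge-\omega_{K^+}(\mu)\chi_g(u)-\min\{\operatorname{osc}(\lambda\circ f)(u),\operatorname{osc}(\mu\circ g)(u)\}.\end{aligned}\tag{6}$$
*If $D_c(g+K)(\bar x)(T(S,\bar x))+\operatorname{cone}(g(\bar x)+K)$ is dense in $Z$, then $\lambda\ne0$.*

*Proof.* Take $W=\mathbb R^m\times Z$, $Q=C\times K$ and $h=(f-f(\bar x),g)$. Since $\bar x$ is a weak minimizer, $h$ is $Q$-minimal. Let $p=(\lambda,\mu)$ be given by Proposition 4.2. We have $\chi_h=\chi_g$, and $\omega_{Q^+}(p)=\omega_{K^+}(\mu)$ by Lemma 3.2. So (4) becomes (5), and (6) follows from (2).

Suppose that $\lambda=0$, and let $z\in D_c(g+K)(\bar x)(u)$. Along a subsequence of the corresponding approach sequence, $\Delta_nf$ converges to some $v$. Then $(u,v,z)\in\mathcal T_Q(h)$, and ($\alpha$) gives $\mu(z)\ge0$. Also $\mu\ge0$ on $\operatorname{cone}(g(\bar x)+K)$. Under the density assumption this forces $\mu=0$, which is impossible. $\square$

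**Remark 4.4.** In the setting of [14, Theorem 4.4], apply Theorem 4.3 to the equivalent problem with finite-dimensional constraint given by [14, Theorem 3.5]. There $\omega=0$, so (b) holds, and (c) holds when $f$ is directionally differentiable. This is a correct form of that theorem.

The last term of (6) cannot be multiplied by a factor $\kappa<1$. In Example 4.1 this would require $\lambda+\mu\le2\kappa\min\{\lambda,\mu\}$.

We turn to the optimality of (5). Given a solid cone $Q\neq W$ and $p\in\mathcal B$, set
$$W_0=\ker p,\qquad X=\mathbb R\times W_0,\qquad S=\{(0,0)\}\cup\big((0,\infty)\times W_0\big),\qquad\bar x=0.\tag{7}$$
The set $S$ is convex and $T(S,0)=\mathbb R_+\times W_0$. For $t>0$ let $n(t)=\lceil1/t\rceil$.

Consider an approach sequence $(s_j,(\tau_j,w_j))$ for $u=(\tau,w)$. Terms with $\tau_j=0$ have zero difference quotient and can occur infinitely often only if $u=0$, so we may disregard them. For the other terms, $n_j:=n(s_j\tau_j)\to\infty$.

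**Proposition 4.5.** *Let $W$ be separable, $Q\ne W$ solid, $p\in\mathcal B$, and $k\in Q$ with $p(k)=0$. In the setting (7) there is $h:S\to W$ with the following properties.*

- *(i) $h$ is stable and contingently $Q$-convex at $0$, $h(0)=-k$, and $h(x)\notin-Q$ for $x\ne0$.*
- *(ii) $\chi_h(\tau,w)\le\tau$ on $T(S,0)$.*
- *(iii) If $q\in\mathcal B$, $\kappa\ge0$ and $D_\uparrow(q\circ h)(0)(\tau,w)\ge-\kappa\tau$ on $T(S,0)$, then $q=p$ and $\kappa\ge\omega_{Q^+}(p)$.*

*If $W=\mathbb R^m\times Z$, the first component of $h$ can be taken directionally differentiable at $0$.*

*Proof.* Write $\omega=\omega_{Q^+}(p)$. Since $\mathcal B$ is weak\* metrizable, there are $q_n\in\mathcal B$ converging weak\* to $p$ with $\|q_n-p\|\to\omega$. Choose $b_n\in W$ with $\|b_n\|\le1$ and $(q_n-p)(b_n)\to\omega$, and put $\gamma_n=b_n-q_n(b_n)e$. The sequence $(\gamma_n)$ is bounded, and
$$q_n(\gamma_n)=0,\qquad p(\gamma_n)\to-\omega.$$

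After passing to a subsequence, we may assume that $q_n(k)\le n^{-2}$ and that $q_n(b_n)$ converges. If $W=\mathbb R^m\times Z$, we may also assume that the first components of $\gamma_n$ converge.

The convex functions $y\mapsto d(y,\gamma_n+Q)$ are $1$-Lipschitz and pointwise bounded. By separability and a diagonal argument, we may assume that they converge pointwise (this is the Zarankiewicz selection principle; see [1, Chapter 1]). The zero set $\Gamma$ of their limit is convex and satisfies $\Gamma+Q=\Gamma$.

Define $h(0)=-k$ and, for $t>0$ and $n=n(t)$,
$$h(t,w)=-k+w+t\gamma_n+\big(|q_n(w)|+2t^2\big)e .$$
This map is stable at $0$. Since $q_n(k)\le n^{-2}\le t^2$, we have $q_n(h(t,w))\ge t^2>0$, so $h(t,w)\notin-Q$.

Along an approach sequence for $(\tau,w)$ we have $q_{n_j}(w_j)\to p(w)=0$. Consequently,
$$\|\Delta_jh-w-\tau\gamma_{n_j}\|\to0.\tag{8}$$
Now $(u,y)\in\mathcal T_Q(h)$ exactly when $d(y,\Delta_jh+Q)\to0$ along some approach sequence for $u$. Hence (8) gives
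$$\mathcal T_Q(h)=\{((\tau,w),y):\tau>0,\ y-w\in\tau\Gamma\}\cup\{((0,w),y):y-w\in Q\}.$$
This cone is closed under addition, because $\tau_1\Gamma+\tau_2\Gamma=(\tau_1+\tau_2)\Gamma$ and $\tau\Gamma+Q=\tau\Gamma$ for positive $\tau_1,\tau_2,\tau$. So it is convex, and (i) holds.

Let $\beta=\lim q_n(b_n)$. By (8), $\limsup_j\|\Delta_jh-(w-\tau\beta e)\|\le\tau$, which proves (ii). The last assertion of the proposition also follows from (8).

Finally, (8) gives $D_\uparrow(q\circ h)(0)(0,w)=q(w)$. Under the hypothesis of (iii), $q\ge0$ on the subspace $\ker p$. Since $q(e)=p(e)$, it follows that $q=p$. As $D_\uparrow(p\circ h)(0)(\tau,w)=-\omega\tau$, we obtain $\kappa\ge\omega$. $\square$

**Theorem 4.6.** *Let $Z$ be separable, $K$ solid and $k\in K$. Let $(\lambda,\mu)\in C^+\times K^+$ be nonzero, with $\mu(k)=0$. There is a problem satisfying the hypotheses of Theorem 4.3, with $S$ convex, $g(\bar x)=-k$ and $f$ directionally differentiable at $\bar x$, that has the following property. If a multiplier $(\lambda',\mu')$ and a number $\kappa\ge0$ satisfy*
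$$D_\uparrow(\lambda'\circ f+\mu'\circ g)(\bar x)(u)\ge-\kappa\chi_g(u)\qquad\text{for all }u\in T(S,\bar x),$$
*then $(\lambda',\mu')$ is a positive multiple of $(\lambda,\mu)$ and $\kappa\ge\omega_{K^+}(\mu')$.*

*Proof.* Apply Proposition 4.5 with $Q=C\times K$, the vector $(0,k)$, and the multiple $p\in\mathcal B$ of $(\lambda,\mu)$. Write $h=(f,g)$. By (i), $0$ is a weak minimizer and the hypotheses of Theorem 4.3 hold. The conclusion follows from (ii), (iii) and homogeneity. $\square$

Since $f$ is directionally differentiable in this problem, the constant is optimal in (6) as well.

For solid $K$, call $k\in K$ *exact* if every problem satisfying the hypotheses of Theorem 4.3 with $g(\bar x)=-k$ has a multiplier satisfying (b).

**Corollary 4.7.** *Let $Z$ be a separable Banach space.*

- *(i) For solid $K$, a point $k\in K$ is exact if and only if $\omega_{K^+}(\mu)=0$ for all $\mu\in K^+$ with $\mu(k)=0$.*
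- *(ii) If $Z^*$ is separable and $K\ne Z$ is solid, the exact points contain a dense $G_\delta$ subset of the boundary of $K$.*
- *(iii) If $Z^*$ is not separable, some solid cone $K\ne Z$ has no exact boundary point.*

*Proof.* Part (i) follows from Theorems 4.3 and 4.6. For the rest we use two facts from [18, Chapter 2]. If a Banach space has separable dual, every continuous convex function on it is Fréchet differentiable on a dense $G_\delta$ set. If a separable Banach space has nonseparable dual, that dual contains a nonempty bounded set whose weak\* slices have diameters bounded away from zero.

(ii) Let $\mathcal B$ be the base of $K^+$ determined by $e\in\operatorname{int}K$, and let $\sigma(z)=\max_{\nu\in\mathcal B}\nu(z)$. Then $\sigma(z+se)=\sigma(z)+s$, and $\{\sigma=0\}=-\operatorname{bd}K$. The map $(z,s)\mapsto z+se$ is a homeomorphism from $\{\sigma=0\}\times\mathbb R$ onto $Z$. The dense $G_\delta$ set of Fréchet differentiability points of $\sigma$ is invariant under translation by $\mathbb Re$. So it meets $\{\sigma=0\}$ in a dense $G_\delta$ subset.

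Let $-k$ be a point of that subset, and let $\mu\in\mathcal B$ satisfy $\mu(k)=0$. Then $\mu$ is a subgradient of $\sigma$ at $-k$, hence its derivative. We follow Šmulyan's argument. Given $\varepsilon>0$, choose $\delta>0$ with $\sigma(y-k)\le\mu(y)+\varepsilon\delta$ for $\|y\|\le\delta$. Every $\nu\in\mathcal B$ then satisfies $\|\nu-\mu\|\le\varepsilon+\nu(k)/\delta$. Hence $\omega_{K^+}(\mu)=0$, and (i) applies.

(iii) Write $Z=\mathbb R\times Z_0$, up to isomorphism. Then $Z_0^*$ is not separable. Taking a weak\* closed convex hull, we find a nonempty weak\* compact convex set $A\subset Z_0^*$ whose weak\* slices have diameters bounded away from zero. The cone
$$K=\{(s,z):s+a(z)\ge0\text{ for all }a\in A\}$$
is solid, and $K^+$ has the base $\mathcal B=\{1\}\times A$.

For $k\in\operatorname{bd}K$, the nonempty compact face $\{\mu\in\mathcal B:\mu(k)=0\}$ contains an extreme point $\mu$ of $\mathcal B$. By Choquet's lemma, the open slices containing an extreme point of a compact convex set form a neighborhood base at that point [6, Chapter 3]. Therefore $\omega_{K^+}(\mu)>0$, and $k$ is not exact. $\square$

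For the Lorentz cone, a functional $\mu\in K^+$ that vanishes at some $k\in K\setminus\{0\}$ lies on the boundary of $K^+$. By Example 3.5, rule (b) therefore holds under the hypotheses of Theorem 4.3 whenever $g(\bar x)\ne0$.

## 5. Reflexive Spaces and Cones with Empty Interior

In reflexive spaces, [14, Corollary 4.7] uses $\tau^w$-contingent convexity. For general solid cones this assumption leads to a different optimal constant.

Let $W$ be a reflexive Banach space and let $h$ be stable. Denote by $\mathcal G$ the set of pairs $(u,a)$ such that $\Delta_nh\rightharpoonup a$ along some approach sequence for $u$. Bounded sequences have weakly convergent subsequences and $Q$ is weakly closed, so
$$\mathcal T^w_Q(h)=\mathcal G+(\{0\}\times Q).\tag{9}$$
The projection of this set onto $X$ is $T(S,\bar x)$. In particular, $T(S,\bar x)$ is convex whenever $\mathcal T^w_Q(h)$ is.

**Proposition 5.1.** *Let $W$ be reflexive and $Q\ne W$ solid. Let $h$ be stable, $\tau^w$-contingently $Q$-convex and $Q$-minimal at $\bar x$. Let $\rho:T(S,\bar x)\to\mathbb R$ be convex, with $\rho\ge\chi_h$. Then some $p\in\mathcal B$ satisfies $p(h(\bar x))=0$ and*
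$$D_\uparrow(p\circ h)(\bar x)(u)\ge-\widehat\omega_{Q^+}(p)\rho(u)\qquad\text{for all }u\in T(S,\bar x).$$

*Proof.* The set $\mathcal B_0=\{q\in\mathcal B:q(h(\bar x))=0\}$ is convex and weak\* compact. It is nonempty because $h(\bar x)\notin-\operatorname{int}Q$ and $h(\bar x)\in-Q$. On $\mathcal B_0\times\mathcal T^w_Q(h)$ define
$$\Phi(q;u,y)=q(y)+\widehat\omega_{Q^+}(q)\rho(u).$$

Fix $(u,y)\in\mathcal T^w_Q(h)$, and take an approach sequence with $\Delta_nh\rightharpoonup a$ and $y-a\in Q$. By $Q$-minimality, for large $n$ there is $q_n\in\mathcal B$ with
$$q_n(h(\bar x))+s_nq_n(\Delta_nh)\ge0.$$
Since $q_n(h(\bar x))\le0$, it follows that $q_n(\Delta_nh)\ge0$ and $q_n(h(\bar x))\to0$. Along a subsequence, $q_n\rightharpoonup q\in\mathcal B_0$.

Given $\varepsilon>0$, pass to a further subsequence with $\|\Delta_nh-z\|\le\chi_h(u)+\varepsilon$ for some $z$. Then
$$0\le q_n(\Delta_nh)\le q(\Delta_nh)+(q_n-q)(z)+\|q_n-q\|(\chi_h(u)+\varepsilon).$$
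Letting $n\to\infty$ and then $\varepsilon\to0$ gives $q(a)+\omega_{Q^+}(q)\chi_h(u)\ge0$. Hence $\Phi(q;u,y)\ge0$.

The function $\Phi$ is concave and upper semicontinuous in $q$, and convex in $(u,y)$. The minimax theorem yields a single $p\in\mathcal B_0$ with $\Phi(p;u,y)\ge0$ on $\mathcal T^w_Q(h)$. Every cluster value of a sequence $p(\Delta_nh)$ has the form $p(a)$ with $(u,a)\in\mathcal G$, so the conclusion follows. $\square$

**Proposition 5.2.** *Let $W$ be reflexive, $Q\ne W$ solid, $p\in\mathcal B$ and $0\le r<\widehat\omega_{Q^+}(p)$. In the setting (7) there is $h:S\to W$ with the following properties.*

- *(i) $h$ is stable at $0$, $h(0)=0$, and $h(x)\notin-Q$ for $x\ne0$. It is $\tau^w$-contingently convex at $0$ with respect to every closed convex cone.*
- *(ii) $\chi_h(\tau,w)\le\tau$ on $T(S,0)$.*
- *(iii) If $q\in\mathcal B$, $\kappa\ge0$ and $D_\uparrow(q\circ h)(0)(\tau,w)\ge-\kappa\tau$ on $T(S,0)$, then $q=p$ and $\kappa\ge r$.*

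*Proof.* Choose $\varepsilon>0$ with $r+\varepsilon<\widehat\omega_{Q^+}(p)$, and let $\sigma(w)=\max_{q\in\mathcal B}q(w)$.

Fix $v\in W_0$. There is $q\in\mathcal B$ with $q(v)+\omega_{Q^+}(q)>r+\varepsilon$. Otherwise $y=(r+\varepsilon)e-v$ would be admissible in (3), with $p(y)=r+\varepsilon$. Take $\theta<\omega_{Q^+}(q)$ with $q(v)+\theta>r+\varepsilon$. Then $q$ lies in the weak closure of $\{q'\in\mathcal B:\|q'-q\|>\theta\}$.

In a reflexive space, each point in the weak closure of a bounded set is the weak limit of a sequence from that set [16, Section 2.8]. We thus obtain $q_n\in\mathcal B$ and $b_n\in W$ with
$$q_n\rightharpoonup q,\qquad\|b_n\|\le1,\qquad(q_n-q)(b_n)>\theta .$$
We may assume that $b_n\rightharpoonup b^v$. Put $\gamma^v_n=b_n-b^v$. Then $\liminf_nq_n(v+\gamma_n^v)\ge q(v)+\theta$. After deleting finitely many terms, we have
$$\gamma^v_n\rightharpoonup0,\qquad\|\gamma^v_n+b^v\|\le1,\qquad\|\gamma_n^v\|\le2,\qquad\sigma(v+\gamma^v_n)>r+\varepsilon\ \text{ for all }n.\tag{10}$$

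By Stone's theorem [19], the cover of $W_0$ by open balls of radius $\varepsilon/R$ has a locally finite open refinement. Hence there is a map $\iota:W_0\to W_0$ with $\|\iota(v)-v\|<\varepsilon/R$ that takes only finitely many values near each point. Define $h(0)=0$ and
$$h(t,w)=w+t\big(\gamma^{\iota(w/t)}_{n(t)}-re\big)\qquad(t>0).$$
This map is stable at $0$. Since $\sigma$ is $R$-Lipschitz, (10) gives $\sigma(h(t,w))>0$, so $h(t,w)\notin-Q$.

Consider an approach sequence for $(\tau,w)$. If $\tau=0$, then $\Delta_jh\to w$ in norm. If $\tau>0$, then $w_j/\tau_j$ converges, so $v_j=\iota(w_j/\tau_j)$ takes finitely many values. Moreover,
$$\|\Delta_jh-(w-r\tau e)-\tau\gamma^{v_j}_{n_j}\|\to0 .$$
In both cases $\Delta_jh\rightharpoonup w-r\tau e$. Thus $\mathcal G$ is convex, and (9) completes the proof of (i).

For $\tau>0$, passing to a subsequence with constant $v_j$ and using (10) gives (ii); the case $\tau=0$ is immediate. Finally, $D_\uparrow(q\circ h)(0)(\tau,w)=q(w)-r\tau$ for $q\in\mathcal B$, which gives (iii) as in Proposition 4.5. $\square$

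**Theorem 5.3.** *Let $Z$ be reflexive, $K$ solid, and $\bar x$ a weak minimizer of $(P)$. Assume that $(f,g)$ is stable and $\tau^w$-contingently $C\times K$-convex at $\bar x$. For every convex function $\rho:T(S,\bar x)\to\mathbb R$ with $\rho\ge\chi_g$, there is a multiplier such that*
$$D_\uparrow(\lambda\circ f+\mu\circ g)(\bar x)(u)\ge-\widehat\omega_{K^+}(\mu)\rho(u)\qquad\text{for all }u\in T(S,\bar x).$$
*For no such cone can $\widehat\omega_{K^+}$ be replaced by a nonnegative, positively homogeneous function that is smaller at some point of $K^+$.*

*Proof.* Apply Propositions 5.1 and 5.2 with $Q=C\times K$, and use Lemma 3.2. For the optimality statement, take $\rho(\tau,w)=\tau$ in Proposition 5.2. $\square$

One may always take $\rho(u)=M\|u\|$, where $M$ is a stability constant of $g$. By Example 3.5, the optimal constants in Theorems 4.3 and 5.3 can differ by an arbitrarily large factor.

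When $K$ has empty interior, an additional assumption is unavoidable. Let $X=Z=S=\ell^2$ and $K=\{0\}$. Take for $g$ a bounded injective self-adjoint operator that is not onto, and let $f=\langle a,\cdot\rangle$ with $a$ outside its range. Then $0$ is the only feasible point and $\chi_g=0$, but no multiplier satisfies (b).

We assume instead that a distance penalty is exact. For scalar problems this is a form of the calmness condition; see [4]. Fix $c\in\operatorname{int}C$ and $L>0$, and put
$$Q_L=\{(v,z):v-L\,d(z,K)c\in C\},\qquad\Lambda=\{\mu\in K^+:\|\mu\|\le L\}.$$

**Theorem 5.4.** *Let $K$ be any closed convex cone. Let $\bar x$ be feasible, let $(f,g)$ be stable at $\bar x$, and assume that*
$$f(x)-f(\bar x)+L\,d(g(x),-K)c\notin-\operatorname{int}C\qquad\text{for all }x\in S\text{ near }\bar x.\tag{11}$$
*In each of the following cases there is a multiplier with $\lambda(c)=1$, $\mu\in\Lambda$, and*
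$$D_\uparrow(\lambda\circ f+\mu\circ g)(\bar x)(u)\ge-E(\mu,u)\qquad\text{for all }u\in T(S,\bar x).$$

- *(i) If $(f,g)$ is contingently $Q_L$-convex at $\bar x$, one can take $E(\mu,u)=\omega_\Lambda(\mu)\chi_g(u)$.*
- *(ii) If $Z$ is reflexive, $(f,g)$ is $\tau^w$-contingently $C\times K$-convex at $\bar x$, and $\rho\ge\chi_g$ is finite and convex on $T(S,\bar x)$, one can take $E(\mu,u)=\widehat\omega_\Lambda(\mu)\rho(u)$.*

*The constant in (ii) cannot be lowered at any $\mu\in\Lambda$. The same holds in (i) when $Z$ is separable.*

*Proof.* The function $d(\cdot,K)$ is continuous and sublinear. Hence $Q_L$ is a closed convex cone containing $C\times K$, with interior point $e=(c,0)$, and $-e\notin Q_L$. If $(v,z)\in\operatorname{int}Q_L$, then $(v-\delta c,z)\in Q_L$ for some $\delta>0$, so $v-L\,d(z,K)c\in\operatorname{int}C$. By (11), $h=(f-f(\bar x),g)$ is therefore $Q_L$-minimal.

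We claim that the base of $Q_L^+$ is
$$\mathcal B=\{\lambda\in C^+:\lambda(c)=1\}\times\Lambda .$$
If $(\lambda,\mu)\in\mathcal B$, then $(\lambda,\mu)\in C^+\times K^+$ and $\lambda(c)=1$. Testing it on $(L\|z\|c,z)\in Q_L$ gives $\|\mu\|\le L$. Conversely, if $(\lambda,\mu)$ belongs to the right side and $(v,z)\in Q_L$, then $\lambda(v)\ge L\,d(z,K)\ge-\mu(z)$. This proves the claim.

By Lemma 3.2, the constants of $Q_L^+$ at $(\lambda,\mu)\in\mathcal B$ are $\omega_\Lambda(\mu)$ and $\widehat\omega_\Lambda(\mu)$. Thus (i) follows from Proposition 4.2. In case (ii), formula (9) shows that
$$\mathcal T^w_{Q_L}(h)=\mathcal T^w_{C\times K}(h)+(\{0\}\times Q_L)$$
is convex, so Proposition 5.1 applies.

For optimality, apply Propositions 4.5 and 5.2 with $Q=Q_L$, taking $k=0$ in the former. The resulting maps $h=(f,g)$ satisfy (11), because $h(0)=0$ and $h(x)\notin-Q_L$ for $x\ne0$. $\square$

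**Example 5.5.** Let $Z$ be a Hilbert space. The computation in Example 3.5 gives, for every closed convex cone,
$$\omega_\Lambda(\mu)\le\widehat\omega_\Lambda(\mu)\le\sqrt{L^2-\|\mu\|^2}.$$
Both inequalities are equalities if $K^+$ contains a weakly null sequence of unit vectors $d_n$. Indeed, for $0\le s<\sqrt{L^2-\|\mu\|^2}$ we have $\mu+sd_n\in\Lambda$ for large $n$. This covers equality constraints in infinite-dimensional Hilbert spaces, and the positive cones of $\ell^2$ and $L^2(0,1)$.

## 6. Concluding Remarks

For stable, contingently convex data, the weak interior hypothesis of [14] can be replaced by solidity at the price of an explicit remainder. One factor of the remainder depends only on the cone and the multiplier, and the other only on the constraint map. In separable spaces the first factor is exactly $\omega_{K^+}$. Under weak contingent convexity in reflexive spaces it is exactly $\widehat\omega_{K^+}$.

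Propositions 4.2 and 5.1 do not use the finite dimension of the objective space. They also apply to objectives with values in a normed space, respectively a reflexive space, ordered by a proper solid cone. The two factors are then computed in the product space.

We have not removed the convexity assumptions. Inequality (5) holds in nonseparable spaces, but we have not determined its best constant there.
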